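# When Is Self-Similarity Free? Contextual Bandits with Everywhere-Rough Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-similarity is the usual assumption under which non-parametric bandit policies adapt to unknown smoothness, and its usual defense is that it leaves the minimax regret unchanged. The proofs of this fact put the required roughness where it has no bearing on decisions. We ask what happens when the gap between the payoffs is self-similar at every location. The assumption is then no longer free: the ratio $\theta$ of the self-similarity constant to the Hölder constant enters the *exponent* of the minimax regret. For every non-integer smoothness $\beta$ and dimension $d$, the exponent drops by an amount of order $\theta^{d/\beta}$. For $\beta<1$ we find the sharp leading constant, characterize the exponent for all but countably many $\theta$, and show that a condition with scale-dependent ratios $\theta_l$ is free if and only if $\sum_l\theta_l^{d/\beta}<\infty$. In that regime, one policy attains the improved exponent without knowing the smoothness or either constant.

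## 1 Introduction

In a non-parametric contextual bandit problem, a decision maker repeatedly observes a covariate, selects an action, and collects a reward whose mean is an unknown function of the covariate. With $\beta$-Hölder payoffs in dimension $d$ and margin parameter $\alpha$, the benchmark regret over $T$ periods is $T^{\zeta(\alpha)}$, where
$$\zeta(\alpha)=1-\frac{\beta(1+\alpha)}{2\beta+d}$$
(Rigollet and Zeevi 2010, Perchet and Rigollet 2013, Hu et al. 2022).

Gur, Momeni and Wager (2022) showed that this rate cannot in general be attained when $\beta$ is unknown. They recovered it, up to logarithms, for *self-similar* payoffs: at each scale, polynomial approximation must incur a bias of the worst possible order in some bin and for some action. They also proved that this assumption does not reduce the minimax regret.

That last proof adds the same cusp to both payoffs in a region where the actions tie. The cusp reveals $\beta$ and affects no decision. But suppose that a platform compares a new recommendation with a constant default, and that the response to it is irregular across the whole population, as a Weierstrass function is. Roughness then reaches the covariates at which decisions are hard. Is self-similarity still free?

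Estimation theory suggests that it is. Adding one fixed, everywhere-rough function to a small Hölder ball makes every member everywhere rough, and estimation losses are invariant under translation. Regret, however, depends on where the gap is near zero, and an everywhere-rough gap cannot stay near zero.

### 1.1 Main Contributions

*(1) Modeling.* We formulate a local version of the condition of Gur et al., in which the bias of the gap is bounded below in every bin.

*(2) Local self-similarity changes the minimax exponent.* Without a margin assumption, the exponent falls by an amount of order $\theta^{d/\beta}$, for differentiable and non-differentiable payoffs alike. For $\beta<1$, a series test determines exactly when the condition is free (Theorem 3.2).

*(3) The exponent and its sharp constant.* For $\beta<1$, the condition is worth a margin parameter $\alpha_*(\theta)$. It combines with an assumed margin parameter by taking the maximum (Theorem 4.1). For bins in base $q$,
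$$\alpha_*(\theta)\sim\frac{1-q^{-d}}{\beta\ln q}\,\theta^{d/\beta}\qquad(\theta\to0)$$
in every dimension (Theorem 4.2).

*(4) Adaptivity.* For $\beta<1$, a policy that knows only $T$, $d$ and $q$ attains the improved exponent. Under the original condition of Gur et al., with $\alpha<1$, it also removes their poly-logarithmic cost of adaptation (Theorem 5.1).

### 1.2 Related Literature

**Self-Similarity in Estimation.** The condition comes from the theory of adaptive confidence sets (Picard and Tribouley 2000, Giné and Nickl 2010). Bull (2012) and Nickl and Szabó (2016) verify that it preserves minimax estimation rates. Imposing it at every location is an idea of Patschkowski and Rohde (2019). Armstrong (2021) shows that its constant affects the width of confidence bands through a multiplicative factor.

**Self-Similarity in Sequential Decisions.** The closest result is Theorem 4.3 of Gur et al. (2022). Analogous statements that self-similarity is free appear in Cai et al. (2024), Ye and Jiang (2024), and Ma and Cai (2026). We know of no earlier result in which the self-similarity constant determines a minimax regret exponent.

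**Porous Sets and Open Dynamical Systems.** A set is porous if it has proportionally large holes at all scales. Such sets have less than full dimension, with a deficit of the order found here (Koskela and Rohde 1997, Järvenpää et al. 2010). Two-sided Hölder bounds are classical in fractal geometry (Przytycki and Urbański 1989), and we do not claim as new the observation that they make level sets porous. The factor $1-q^{-d}$ is familiar from escape rates through a small hole at a fixed point (Keller and Liverani 2009, Bunimovich and Yurchenko 2011). Our geometric contribution is to show that this configuration is asymptotically extremal among all locally self-similar functions.

## 2 Problem Formulation

**Rewards and Policies.** In each period $t\le T$, a covariate $X_t\in[0,1]^d$ is drawn independently from $\mathrm P_X$. A policy selects $\pi_t\in\{1,2\}$ using $X_t$, the past, and its own randomization. It then observes a Bernoulli reward $Y_t$ with mean $f_{\pi_t}(X_t)$. The *gap* is $\tau=f_1-f_2$.

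**Performance.** The regret is
$$\mathcal R^\pi(T)=\mathbb E\sum_{t\le T}\Big[\max_kf_k(X_t)-f_{\pi_t}(X_t)\Big].$$

### 2.1 Model Assumptions

Fix a non-integer $\beta>0$. Distances are in the supremum norm. Let $[f]_\beta$ be the least $L$ such that $|f(y)-f_x(y)|\le L\|x-y\|^\beta$ for all $x,y$, where $f_x$ is the Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x$.

**Assumption 1 (Smoothness).** $[f_1]_\beta$, $[f_2]_\beta$ and $[\tau]_\beta$ are at most $L$.

We take $L\le1/8$. This serves only to keep the payoffs in our lower bounds away from $0$ and $1$.

**Assumption 2 (Covariate distribution).** $\mathrm P_X$ has a density with values in $[\underline\rho,\bar\rho]$, where $0<\underline\rho\le1\le\bar\rho$.

**Assumption 3 (Margin condition).** $\mathrm P_X\{0<|\tau|\le\delta\}\le C_0\delta^\alpha$ for all $\delta>0$, where $\alpha\ge0$ and $C_0\ge1$.

The case $\alpha=0$ imposes no restriction.

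### 2.2 The Local Self-Similarity Condition

Fix an integer $q\ge2$. The *bins of level* $l$ are the $q^{ld}$ closed grid cubes $B\subseteq[0,1]^d$ of side $|B|=q^{-l}$. Let $\Gamma_B$ be the $L_2(B)$-projection onto polynomials of degree at most $\lfloor\beta\rfloor$, and put
$$\operatorname{bias}(f,B)=\max_B|f-\Gamma_Bf|.$$
For $\beta<1$, $\Gamma_Bf$ is the average of $f$ over $B$.

**Definition 2.1 (Local self-similarity).** For a sequence $\theta=(\theta_l)_{l\ge0}$ in $[0,1]$, the class $\mathcal S(\theta)$ consists of the real functions $f$ with $[f]_\beta\le L$ and
$$\operatorname{bias}(f,B)\ge\theta_lL|B|^\beta\qquad\text{for every }l\text{ and every bin }B\text{ of level }l.$$
A number $\theta$ stands for the constant sequence.

The self-similarity constant of Gur et al. is $b=\theta L$. The essential change is that "some bin" becomes "every bin." We also fix the base and the degree, and we project under Lebesgue measure. Projecting under $\mathrm P_X$ changes the bias by at most a constant factor.

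**Example 1 (A locally self-similar function).** Let $d=1$, $q=2$, $\beta<1$, and $f(x)=\sum_{n\ge0}2^{-n\beta}\operatorname{dist}(2^nx,\mathbb Z)$. This function is $\beta$-Hölder. Its value at the midpoint of any bin $B$ exceeds the average of its endpoint values by $|B|^\beta/2$. Hence $\operatorname{bias}(f,B)\ge|B|^\beta/4$.

**Definition 2.2 (Minimax regret).** $\mathcal R^*(T;\theta,\alpha)$ is the minimax regret over instances that satisfy Assumptions 1–3 and have $\tau\in\mathcal S(\theta)$.

Throughout, we write
$$J=\Big\lfloor\frac{\log_qT}{2\beta+d}\Big\rfloor,\qquad h=q^{-J},\qquad\Delta=h^\beta.$$
Thus $Th^d\Delta^2\asymp1$ and $T\Delta^{1+\alpha}\asymp T^{\zeta(\alpha)}$. Unless stated otherwise, positive constants $c,C$ depend only on $\beta,d,q,L,\underline\rho,\bar\rho$.

## 3 Minimax Complexity under Local Self-Similarity

We first record two situations in which even the local condition is free.

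**Proposition 3.1 (Free cases).**

1. *Suppose that $f_1,f_2\in\mathcal S(\theta)$ is required in place of $\tau\in\mathcal S(\theta)$, with $\theta$ small and $\alpha=0$. Then the minimax regret is at least $cT^{\zeta(0)}$.*
2. *Let $\beta<1$ and $0<\alpha\le1/\beta$. If $\theta$ is small enough and $C_0$ is large enough, depending on $\alpha$, then $\mathcal R^*(T;\theta,\alpha)\asymp T^{\zeta(\alpha)}$.*

In the first case the roughness can cancel between the actions. In the second, the margin assumption already excludes more than roughness does. When neither occurs, the rate changes.

**Theorem 3.2 (Local self-similarity reduces minimax complexity).** *There is $\theta_0=\theta_0(\beta,d,q)>0$ such that the following holds whenever $\sup_l\theta_l\le\theta_0$. With $S_T=\sum_{l=0}^J\theta_l^{d/\beta}$, for all $T\ge2$,*
$$c\,T^{\zeta(0)}e^{-CS_T}\le\mathcal R^*(T;\theta,0)\le C\,\Lambda_T\,T^{\zeta(0)}e^{-cS_T},$$
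*where $\Lambda_T=1$ if $\beta<1$ and $\Lambda_T=(\ln T)^3$ if $\beta>1$. The lower bound holds even if both rewards are observed in every period. In particular, for $\beta<1$,*
$$\mathcal R^*(T;\theta,0)\asymp T^{\zeta(0)}\quad\Longleftrightarrow\quad\sum_{l\ge0}\theta_l^{d/\beta}<\infty.$$

**Example 2 (Constant ratio).** For constant $\theta$, one has $S_T\asymp\theta^{d/\beta}\ln T$, so the gain is a power of $T$. The class is therefore polynomially easier than the full class of $\gamma$-Hölder problems for $\gamma$ slightly *above* $\beta$, although none of its gaps is $\gamma$-Hölder on any open set.

**Example 3 (Fading or sparse roughness).** Let $\beta<1$. The sequence $\theta_l=\theta_0(l+1)^{-s}$ is free exactly when $s>\beta/d$. If a fixed ratio is required only at levels $1,2,4,8,\dots$, the regret falls by a power of $\ln T$.

### 3.1 Key Ideas in the Proof of Theorem 3.2

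Every bin of level $l$ contains a point where $|\tau|\gtrsim\theta_lL|B|^\beta$. By smoothness, the gap stays large on a sub-bin of relative volume of order $\theta_l^{d/\beta}$, which we call a *hole*. Holes of different levels can overlap, but a recursion shows that this costs only a constant factor in the exponent. Near-ties therefore occupy volume at most $Ce^{-cS_T}$.

For the lower bound, we put the holes in the corners of bins and fill them with a rough template. Each remaining bin of side $h$ receives an unknown sign.

## 4 The Regret Exponent for Non-differentiable Payoffs

In this section $\beta<1$ and $\theta$ is constant. Let $\theta_{\max}=\sup\{\theta:\mathcal S(\theta)\ne\emptyset\}$, which is positive by Lemma A.2.

Let $N_n(\tau)$ be the union of the bins of level $n$ that meet $\{|\tau|\le Lq^{-n\beta}\}$. For $0<\theta<\theta_{\max}$, define
$$M_n(\theta)=\max_{\tau\in\mathcal S(\theta)}\operatorname{vol}N_n(\tau),\qquad\alpha_*(\theta)=\lim_{n\to\infty}\frac{-\log_qM_n(\theta)}{n\beta}.$$
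These quantities do not depend on $L$.

**Theorem 4.1 (Self-similarity acts as a margin condition).** *The limit $\alpha_*(\theta)$ exists, lies in $(0,1]$, and is nondecreasing in $\theta$. Suppose that $\alpha_*$ is right-continuous at $\theta$, which excludes at most countably many values. Then for every $\alpha\in[0,1)$ other than $\alpha_*(\theta)$, and all sufficiently large $C_0$,*
$$\mathcal R^*(T;\theta,\alpha)=T^{\zeta(\max\{\alpha,\,\alpha_*(\theta)\})+o(1)}.$$

**Theorem 4.2 (Sharp constant).** *As $\theta\to0$,*
$$\beta\,\alpha_*(\theta)=\frac{1-q^{-d}}{\ln q}\,\theta^{d/\beta}\,(1+O(\theta)).$$
*Moreover, for every small $\theta$, without exception, both the lower and the upper limit of $\ln\mathcal R^*(T;\theta,0)/\ln T$ have the form*
$$\frac{\beta+d}{2\beta+d}-\frac{1-q^{-d}}{(2\beta+d)\ln q}\Big(\frac bL\Big)^{d/\beta}\big(1+O(b/L)\big).$$

Thus, when $b/L$ is small, doubling the Hölder constant multiplies the minimax regret by a power of $T$.

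### 4.1 Key Ideas in the Proof of Theorem 4.2

To keep many near-ties, nature must meet the bias requirement with as little hole volume as possible. A peak at a grid vertex serves $2^d$ bins at once. It also serves one child of each of them, so only a fraction $1-q^{-d}$ of the bins at the next level need new peaks. This gives the constant.

For the converse, we charge the volume of each hole against the number of finer bins that it meets. A hole that serves twice as many bins must have twice the minimal volume, so no placement does better.

## 5 Adaptivity to Smoothness

### 5.1 Smoothness-Adaptive Performance

Write $\operatorname{osc}_Bf=\max_Bf-\min_Bf$. Our policy needs only the following global condition: for some $b>0$ and $l_0$,
$$\max_k\ \max_{B\text{ of level }l}\operatorname{osc}_Bf_k\ge bq^{-l\beta}\qquad(l\ge l_0).\tag{1}$$
For $\beta<1$, this follows from the condition of Gur et al. It also follows from $\tau\in\mathcal S(\theta)$ with constant $\theta>0$, taking $b=\theta L/2$.

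**Theorem 5.1 (Adaptation at constant cost).** *Let $\beta<1$ and $0\le a<1$. Under Assumptions 1–2 and (1), Algorithm 1 satisfies*
$$\mathcal R^\pi(T)\le CT^{1/3}+CT\Delta\,\sup_{s\ge1}s^{-a}\,\mathrm P_X\{0<|\tau|\le s\Delta\},\tag{2}$$
*where $C$ may also depend on $a,b,l_0$. If Steps 1–2 are replaced by setting $\hat J=J$, then (2) holds without condition (1) and without the term $T^{1/3}$.*

Since $\zeta(a)\ge1/3$, the regret is $O(T^{\zeta(\alpha)})$ under Assumption 3 with $\alpha<1$. When $\tau\in\mathcal S(\theta)$, it is also $O(T^{\zeta(a)})$ for every $a<\alpha_*(\theta)$; see (6). The policy therefore attains the exponent of Theorem 4.1.

### 5.2 The Policy

As in Gur et al., we estimate the smoothness first. We then run a separate test in each bin of a fixed partition, following Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). The tests use no bound on the bias. A constant-factor error in the bin size, in either direction, therefore costs only a constant factor, and no under-smoothing is needed.

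To *randomize* is to choose $\pi_t$ uniformly and record $Z_t=2(3-2\pi_t)Y_t$. Then $|Z_t|\le2$ and $\mathbb E[Z_t\mid X_t]=\tau(X_t)$.

> **Algorithm 1.**
>
> 1. Randomize for $\lceil T^{1/3}\rceil$ periods. Put $l=\lceil\log_qT/(12d+12)\rceil$. Compute the mean reward of each action in each bin of level $2l$, with empty means set to zero.
> 2. Let $\hat O$ be the largest difference between two such means that share an action and a bin of level $l$. Let $\hat\beta$ be $-l^{-1}\log_q\hat O$, clipped to $[0,1]$. Put $\hat J=\lfloor\log_qT/(2\hat\beta+d)\rfloor$.
> 3. Put $n=Tq^{-\hat Jd}$. In each bin of level $\hat J$, start afresh and randomize. After $m=1,2,4,\dots$ visits, compare the mean $\bar Z_m$ with $U_m=\sqrt{8\ln(e\vee(n/m))/m}$. Once $|\bar Z_m|>U_m$, commit in that bin to action 1 if $\bar Z_m>0$, and to action 2 otherwise.

## 6 Concluding Remarks

**Summary and Implications.** Whether self-similarity is free depends on where the roughness lies. Roughness confined to one place, or shared by both actions, can leave the minimax rate intact. Roughness of the gap at every location forces a margin condition, and a ratio of constants then sets the regret exponent. The gain is polynomial, although its exponent is small when $d/\beta$ is large.

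**Avenues for Future Research.** We have no closed form for $\alpha_*(\theta)$ at fixed $\theta$. We also have not proved that it is continuous, which would remove the countable exception in Theorem 4.1. For $\beta>1$, we have determined the order of the change in exponent but not its leading constant.

## A Proofs of Main Results

### A.1 Preliminaries

Let $E(f,B)=\inf_P\max_B|f-P|$, the infimum being over polynomials of degree at most $\lfloor\beta\rfloor$. This is a seminorm in $f$, and it increases with $B$. Since $\Gamma_B$ fixes polynomials and is bounded in the supremum norm,
$$E(f,B)\le\operatorname{bias}(f,B)\le CE(f,B),\qquad E(f,B)\le[f]_\beta|B|^\beta.$$
For a cube $B$ with lowest corner $x_B$, write $\psi_B(x)=\psi((x-x_B)/|B|)$. The *zoom* of $f$ on $B$ is $x\mapsto|B|^{-\beta}f(x_B+|B|x)$. It does not increase $[f]_\beta$.

The following two lemmas are proved in Appendix B.

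**Lemma A.1 (Testing).** *Let $\mathcal Q$ be a finite family of cubes of side at most $h$ with disjoint interiors. Take uniform covariates, a fixed $f_2$ with values in $[3/8,5/8]$, and gaps $\tau_\sigma$, $\sigma\in\{\pm1\}^{\mathcal Q}$, with $|\tau_\sigma|\le1/4$. Suppose that:*

- *changing $\sigma_Q$ changes $\tau_\sigma$ only on $Q$, and by at most $\Delta$;*
- *$\sigma_Q\tau_\sigma\ge a\Delta$ on a set $G_Q\subseteq Q\cap[0,1]^d$ that does not depend on $\sigma$.*

*Then every policy, even with full feedback, has regret at least $caT\Delta\sum_Q\operatorname{vol}G_Q$ on one of these instances.*

Unless stated otherwise, we apply this lemma with $f_2=1/2$.

**Lemma A.2 (Roughening).** *There is $A=A(\beta,d,q)$ with the following property. Let $u$ be continuous, let $b>0$, and let $\mathcal W$ be a family of bins with disjoint interiors. There is a function $w$ on $\mathbb R^d$ such that:*

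1. *$[w]_\beta\le Ab$, and its derivatives of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $Ab$;*
2. *$w$ and its derivatives up to that order vanish outside the interiors of the members of $\mathcal W$, and $|w|\le Ab|W|^\beta$ on each $W\in\mathcal W$;*
3. *$E(u+w,B)\ge b|B|^\beta$ for every bin $B$ contained in a member of $\mathcal W$.*

### A.2 Proof of Theorem 3.2

Steps 1–3 prove the lower bound. Steps 4–7 prove the upper bound and need only $\theta_l\le1$.

**Step 1 (A template).** Let $\Psi$ be given by Lemma A.2 with $u=0$, $\mathcal W=\{[0,1]^d\}$ and $b=b_0$. Changing its sign if necessary, assume that $\Psi$ is positive somewhere.

Consider a finite sum $\sum_W\pm|W|^\beta\Psi_W$ over bins with disjoint interiors. At most two terms contribute to any increment of a derivative of order $\lfloor\beta\rfloor$. By Taylor's formula, the sum has seminorm at most $C(\beta,d,q)b_0$. Choose $b_0$ so that this bound equals $L$. The sum is then also bounded by $L$, because its Taylor polynomial at the origin is zero.

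**Step 2 (Constructing problem instances).** Let $k_l$ be the largest integer with $b_0q^{-k_l\beta}\ge\theta_lL$, with $k_l=\infty$ if $\theta_l=0$. For small $\theta_0$, one has $k_l\ge1$ and $q^{-dk_l}\le C\theta_l^{d/\beta}$.

Whenever $l+k_l\le J$, give each bin of level $l$ a hole: its sub-bin of level $l+k_l$ at the lowest corner. Let $\mathcal Q$ consist of the bins of level $J$ that lie in no hole. Together with the maximal holes, these form a partition $\mathcal W$ of the cube. Put
$$\tau_\sigma=\sum_{W\in\mathcal W}\sigma_W|W|^\beta\Psi_W,\qquad\sigma_W=1\text{ for }W\notin\mathcal Q.$$

Let $B$ be a bin of level $l$. If it lies in a member of $\mathcal W$, then $E(\tau_\sigma,B)\ge b_0|B|^\beta$. Otherwise it contains a member of side at least $q^{-k_l}|B|$. This member is the one containing its hole if $l+k_l\le J$, and any member inside $B$ if not. In both cases $E(\tau_\sigma,B)\ge\theta_lL|B|^\beta$, so $\tau_\sigma\in\mathcal S(\theta)$.

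**Step 3 (Lower bound).** A uniform point lies in the hole of its level-$l$ bin exactly when its base-$q$ digit vectors in positions $l+1,\dots,l+k_l$ all vanish. The complementary events are increasing in the independent indicators of nonzero digit vectors. Such events are positively correlated (Harris's inequality), so
$$\operatorname{vol}\bigcup\mathcal Q\ge\prod_{l\le J}(1-q^{-dk_l})\ge e^{-CS_T}.$$
On a fixed fraction of each $Q\in\mathcal Q$, one has $\sigma_Q\tau_\sigma\ge c\Delta$. Lemma A.1 gives the lower bound.

**Step 4 (Every bin has a hole).** Let $\tau\in\mathcal S(\theta)$. Redefine $k_l$ as the least positive integer with $q^{-k_l}\le c_1\theta_l^{1/\beta}$, for a small constant $c_1$, and as $\infty$ if $\theta_l=0$. We claim that, when $\theta_l>0$, each bin $B$ of level $l$ contains a bin $H$ of level $l+k_l$ on which $|\tau|>L|H|^\beta$.

Let $g$ be the zoom of $\tau$ on $B$. Then $M=\max|g|\ge c\theta_lL$. Put $r=\min\{1,(M/L)^{1/\beta}\}$, so that $r\ge c\theta_l^{1/\beta}$ and $Lr^\beta\le M$.

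If $\beta<1$, then $|g(x)-g(y)|\le M(\|x-y\|/r)^\beta$. If $\beta>1$, the polynomial $g_x$ is bounded by $2M$ on a subcube of side $r$ containing $x$. Equivalence of norms on polynomials then gives $\|\nabla g(x)\|\le CM/r$. In both cases $|g|\ge M/2$ within distance $cr$ of a maximizer. This proves the claim for small $c_1$.

**Step 5 (Volume of near-ties).** With $N_n$ as in §4, we show that
$$\operatorname{vol}N_n(\tau)\le C\exp\Big(-c\sum_{l\le n}\theta_l^{d/\beta}\Big).\tag{3}$$
Put $a=q^{-d}$ and $\omega_j=(1-a)a^{j-1}$. Removing from a bin one descendant $k$ levels down leaves, for each $j\le k$, exactly $q^d-1$ maximal bins $j$ levels down. Their total relative volume is $\omega_j$. For $k=\infty$, the same decomposition along an infinite chain removes a null set.

Let $k'_l=k_l$ if $l+k_l\le n$, and $k_l'=\infty$ otherwise. Put $p_l=a^{k_l'}$. Define $v_l=1$ for $l\ge n$, and
$$v_l=\sum_{j=1}^{k_l'}\omega_jv_{l+j}\quad(l<n),\qquad s_l=\sum_{j\ge1}\omega_jv_{l+j}.$$
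Holes of level at most $n$ meet $N_n(\tau)$ in null sets. By backward induction, $N_n(\tau)$ therefore fills at most a fraction $v_l$ of any bin of level $l$.

The definitions give
$$v_l=s_l-p_ls_{l+k_l'},\qquad s_{l-1}=(1-a)v_l+as_l,$$
where the subtracted term is zero if $k_l'=\infty$. Hence $s_l$ is nondecreasing. It follows that $v_l\le(1-p_l)s_l$ and $s_{l-1}\le(1-p_l/2)s_l$. Thus $v_0\le\prod_{l\le n}(1-p_l/2)$.

Finally, $a^{k_l}\ge c\theta_l^{d/\beta}$, and the terms $a^{k_l}$ with $l\le n<l+k_l$ sum to at most $2$. This proves (3).

**Step 6 (Upper bound for $\beta<1$).** For $s\ge1$, let $V(s)$ be the volume of the bins of level $J$ that meet $\{|\tau|\le s\Delta\}$. Let $n\le J$ be the largest integer with $Lq^{-n\beta}\ge s\Delta$. By (3),
$$V(s)\le Ce^{-cS_T+c(J-n)}.$$
This also holds, trivially, if $n<0$. Decreasing $c$ so that $e^c\le q^{\beta/2}$, we obtain
$$V(s)\le Ce^{-cS_T}\sqrt s.\tag{4}$$
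For $\beta<1$, apply Theorem 5.1 with $\hat J=J$ and $a=1/2$.

**Step 7 (Upper bound for $\beta>1$).** Treat the bins of level $J$ separately. In a bin $B$, let $\phi(x)$ list the monomials of degree at most $\lfloor\beta\rfloor$ in $(x-x_B)/h$. Then
$$\tau=\phi^\top\vartheta+R,\qquad|R|\le L\Delta,\qquad\|\vartheta\|_2\le C,\qquad1\le\|\phi\|_2\le C.$$
Using the earlier randomized periods in $B$, put
$$\Sigma=I+\sum_s\phi_s\phi_s^\top,\qquad\hat\tau(x)=\phi(x)^\top\Sigma^{-1}\sum_s\phi_sZ_s,\qquad W(x)=\|\phi(x)\|_{\Sigma^{-1}}\ln T.$$
Follow the sign of $\hat\tau(X_t)$ if $|\hat\tau(X_t)|>W(X_t)$, and randomize otherwise.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). First, for conditionally 2-sub-Gaussian noise $\xi_s$, with probability at least $1-\delta$ and at all times,
$$\Big\|\sum_s\phi_s\xi_s\Big\|_{\Sigma^{-1}}^2\le8\ln\big(\sqrt{\det\Sigma}/\delta\big).$$
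Second, with $\Sigma_{s-1}$ denoting the matrix before sample $s$,
$$\sum_s\min\{1,\|\phi_s\|^2_{\Sigma_{s-1}^{-1}}\}\le2\ln\det\Sigma.$$

Apply the first result with $\xi_s=Z_s-\tau(X_s)$ and $\delta=T^{-2}$. By a Chernoff bound, with probability $1-O(1/T)$ it holds in all bins and every bin has at most $C\Delta^{-2}$ visits. On this event,
$$\Big\|\sum_s\phi_sR(X_s)\Big\|_{\Sigma^{-1}}\le\Big(\sum_sR(X_s)^2\Big)^{1/2}\le C,\qquad L\Delta\le C\|\phi(x)\|_{\Sigma^{-1}}.$$
Hence $|\hat\tau-\tau|\le C\sqrt{\ln T}\,\|\phi\|_{\Sigma^{-1}}\le W$ for large $T$.

Only randomized periods then incur regret, and in them $|\tau(X_t)|\le\min\{1,2W(X_t)\}$. By the second result, their squared gaps sum to at most $C(\ln T)^3$ in each bin. Using either Cauchy–Schwarz or $|\tau|\le\tau^2/\min_B|\tau|$, the regret in $B$ is at most
$$\frac{C(\ln T)^3}{\max\{\Delta,\min_B|\tau|\}}.$$
Summing over bins and using (4) gives
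$$\mathcal R^\pi(T)\le C+\frac{C(\ln T)^3}{h^d\Delta}\sum_{j\ge0}2^{-j}V(2^j)\le C(\ln T)^3\,T\Delta\,e^{-cS_T}.$$
Bounded values of $T$ are absorbed in the constant. ∎

### A.3 Proof of Proposition 3.1

**Part 1.** Take $\Psi$ and $\tau_\sigma$ from §A.2, with all $\theta_l=0$. Put $f_2=(1+\Psi)/2$ and $f_1=f_2+\eta\tau_\sigma$, where $\eta=\min\{1/2,b_0/(4L)\}$. Both payoffs have seminorm at most $L$, and $E(f_k,B)\ge b_0|B|^\beta/4$ in every bin. Lemma A.1 gives the claim.

**Part 2.** Constants here may depend on $\alpha$. Under Assumptions 1–3, the ABSE policy has regret $O(T^{\zeta(\alpha)})$ (Perchet and Rigollet 2013, Theorem 5.1). It remains to prove the lower bound.

If $\alpha\beta<d$, take the symmetric two-piece Cantor set in $[0,1]$ with ratio $\varrho=2^{-d/(d-\alpha\beta)}$. Consider its first generation whose intervals have length at most $h$, and let $\mathcal Q$ consist of the $d$-fold products of these intervals. If $\alpha\beta=d$, so that $d=1$, take $\mathcal Q=\{[0,h]\}$. In either case the cubes have side of order $h$ and total volume of order $h^{\alpha\beta}$.

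Let $F$ be the union of their boundaries. It has two properties.

- *Its neighborhoods are small:* $\operatorname{vol}\{\operatorname{dist}(\cdot,F)\le r\}\le Cr^{\alpha\beta}$. For $r\ge h$, cover $F$ by the generation of side comparable to $r$. For $r<h$, the volume is at most $Ch^{\alpha\beta}r/h$, and $\alpha\beta\le1$.
- *Every bin $B$ contains a point at distance at least $c|B|$ from $F$.* Choose each coordinate that far from the Cantor set. If the middle third of the corresponding side misses the set, take its midpoint. Otherwise that side contains a generation interval of length at least $\varrho|B|/3$, and we take the center of that interval.

Both properties are immediate when $F=\{0,h\}$.

Apply Lemma A.2 to $u=(L/4)\operatorname{dist}(\cdot,F)^\beta$, $b=\theta L$, and the maximal bins whose interiors miss $F$. Since $w$ vanishes on $F$, one has $|w|\le u/2$ for $\theta\le1/(8A)$. Let $\tau_\sigma=\sigma_Q(u+w)$ on each $Q$, and $\tau_\sigma=u+w$ elsewhere. Signs change only across $F$, so $[\tau_\sigma]_\beta\le2[u+w]_\beta\le L$.

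Bins whose interiors miss $F$ have the required bias by the lemma. Every other bin contains a zero and a point where $|\tau_\sigma|\ge cL|B|^\beta$, so it has the required bias for small $\theta$. The first property of $F$ gives the margin condition. Lemma A.1, with $G_Q$ the concentric cube of half the side, gives regret at least $cT\Delta^{1+\alpha}$. ∎

### A.4 Proof of Theorem 4.1

Constants here may also depend on $\alpha$, $\theta$, and the ratio $\theta'$ chosen below.

**Step 1 (The limit and the upper bound).** The class $\mathcal S(\theta)$ is invariant under zooming and under adding constants. Zooming shows that, for every bin $B$ of level $m\le n$,
$$\operatorname{vol}(N_n(\tau)\cap B)\le q^{-md}M_{n-m}.\tag{5}$$
Since $N_n\subseteq N_m$, it follows that $M_n\le M_mM_{n-m}$. Fekete's lemma gives the limit. Monotonicity is clear, and (3) gives $\alpha_*>0$.

The range of any $\tau\in\mathcal S(\theta)$ has length at most $L$. After adding a suitable constant, $\operatorname{vol}\{|\tau|\le Lq^{-n\beta}\}\ge cq^{-n\beta}$. Hence $\alpha_*\le1$.

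By the definition of the limit, for each $a<\alpha_*(\theta)$,
$$\mathrm P_X\{|\tau|\le\delta\}\le C_a\delta^a\qquad\text{for all }\tau\in\mathcal S(\theta),\ \delta>0.\tag{6}$$
Theorem 5.1 now gives the upper bound, for every $\theta$.

**Step 2 (Constructing problem instances).** Fix $\theta'\in(\theta,\theta_{\max})$ and $\lambda\in(\theta/\theta',1)$. If $g\in\mathcal S(\theta')$ and
$$[v]_\beta\le L\min\{1-\lambda,\ \lambda\theta'-\theta\},\tag{7}$$
then $\lambda g+v\in\mathcal S(\theta)$, because $\operatorname{bias}(v,B)\le[v]_\beta|B|^\beta$.

Fix a small $\eta>0$. Put $n=J+j_0$, where the constant $j_0\ge0$ satisfies $2Lq^{-j_0\beta}\le\eta/4$. Choose $g\in\mathcal S(\theta')$ attaining $M_n(\theta')$. Then $|g|\le\eta\Delta/4$ on $N_n(g)$.

Let $D$ be a bin, to be chosen below. By averaging over translations, there is a grid of mesh $h$ whose concentric half-side cubes contain at least a fraction $2^{-d}$ of $N_n(g)\cap D$. Let $\mathcal Q$ consist of its cells that meet $[0,1]^d$. Take a Lipschitz function $0\le\varphi\le1$ that vanishes outside $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. For $U\in[0,1]$, put
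$$\tau_\sigma=\lambda g+\eta\Delta\sum_Q\sigma_Q\varphi_Q+U\chi,\qquad\chi(x)=\eta\Delta/4+\eta\operatorname{dist}(x,D)^\beta.$$
For small $\eta$, the sum of the last two terms satisfies (7), so $\tau_\sigma\in\mathcal S(\theta)$. Our choices of $D$ will meet $N_n(g)$, so $|\tau_\sigma|\le L+2\eta\le1/4$.

On the part of $N_n(g)\cap D$ in the half-side cube of $Q$, one has $\sigma_Q\tau_\sigma\ge\eta\Delta/2$. By Lemma A.1, one of these instances has regret at least
$$cT\Delta\operatorname{vol}(N_n(g)\cap D).\tag{8}$$

**Step 3 (The case $\alpha<\alpha_*(\theta)$).** By (6), the margin condition is automatic once $C_0$ is large, independently of $\theta'$. Take $D=[0,1]^d$ and $U=0$. Then (8) gives
$$\mathcal R^*(T;\theta,\alpha)\ge T^{\zeta(\alpha_*(\theta'))-o(1)}\qquad\text{for every }\theta'\in(\theta,\theta_{\max}).\tag{9}$$
Now let $\theta'\downarrow\theta$ and use right-continuity.

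**Step 4 (The case $\alpha>\alpha_*(\theta)$).** By right-continuity, fix $\theta'$ with $\kappa=\beta\alpha_*(\theta')<\alpha\beta$. Write $M_j=M_j(\theta')$. Then $M_j=q^{-j\kappa+o(J)}$ uniformly in $j\le n$. Let $m\ge0$ be the least integer such that
$$q^{-md}M_{i-m}\le q^{-i\alpha\beta}\qquad(m\le i\le J).$$
Then $m\le J$ and $m\le J(\alpha\beta-\kappa)/(d-\kappa)+o(J)$.

The set $N_n(g)$ lies in at most $q^{md}M_m$ bins of level $m$. We can therefore choose one of them, $D$, with
$$\operatorname{vol}(N_n(g)\cap D)\ge q^{-md}M_n/M_m\ge\Delta^{\alpha+o(1)}.$$
Thus (8) has the required order.

**Step 5 (Verifying the margin condition).** By (5) and the choice of $m$,
$$\operatorname{vol}\{x\in D:|g|\le Lq^{-i\beta}\}\le q^{-i\alpha\beta}\qquad(m\le i\le J).$$
For $i<m$, the same bound follows from $\operatorname{vol}D=q^{-md}$. Since $|\tau_\sigma-\lambda g|\le2\eta\Delta$ on $D$, the margin bound $C\delta^\alpha$ holds inside $D$ for all $\delta\ge\Delta$, whatever $U$ is.

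For the remaining cases, draw $U$ uniformly. At each point, $\tau_\sigma$ equals $\tau_+$ or $\tau_-$, the gaps with all signs positive or all negative. Moreover, $\mathbb P\{|\tau_\pm(x)|\le\delta\}\le2\delta/\chi(x)$. Since $\beta<1$, the integral of $\operatorname{dist}(x,D)^{-\beta}$ over $[0,1]^d\setminus D$ is bounded uniformly in $D$. Hence
$$\mathbb E\operatorname{vol}\{x\notin D:|\tau_\pm|\le\delta\}\le C\delta\qquad(\delta\le1),$$
$$\mathbb E\operatorname{vol}\{x\in D:|\tau_\pm|\le\delta\}\le C\Delta^\alpha\,\delta/\Delta\qquad(\delta<\Delta).$$
Multiply by $\delta^{-\alpha}$ and sum over dyadic $\delta$ in the stated ranges. The sums are bounded independently of $T$ because $\alpha<1$. Some value of $U$ therefore gives Assumption 3 for all $\sigma$, with $C_0$ independent of $T$. ∎

### A.5 Proof of Theorem 4.2

By scaling, take $L=1$ in the definition of $M_n$. Put $\varepsilon=\theta^{1/\beta}$ and $\gamma=(1-q^{-d})/\ln q$. Let $K$ be the least integer with $q^{-K\beta}\le\theta^2/8$. Then $q^{-K}\le\varepsilon^2$. Since $\beta<1$, we also have $\varepsilon=o(\theta)$ and $K\varepsilon^d=o(\theta)$.

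Steps 1–3 bound $\alpha_*$ from below, and Steps 4–6 bound it from above.

**Step 1 (Reduction to a partition).** Put $\kappa=\gamma\varepsilon^d(1-C_1\theta)$, with $C_1$ large. We show that each $\tau\in\mathcal S(\theta)$ admits a partition of the cube into bins of levels $1,\dots,K$, each labeled *dead* or *live*, such that
$$|\tau|>q^{-K\beta}\text{ on dead bins},\qquad\sum_{B\text{ live}}|B|^{d-\kappa}\le1.\tag{10}$$
For $n\ge K$, dead bins contribute no volume to $N_n(\tau)$. Applying (5) to the live bins and inducting on $n$ gives $M_n\le q^{(K-n)\kappa}$; the cases $n\le K$ are trivial. Thus (10) implies $\beta\alpha_*\ge\kappa$.

**Step 2 (No high peak).** Suppose that $\max|\tau|<\theta-\theta^2$. Since the bias on the unit cube is at least $\theta$, the mean of $\tau$ exceeds $\theta^2$ in absolute value. Hence $\operatorname{vol}\{|\tau|\ge\theta^2/2\}\ge\theta/2$.

Declare dead the bins of level $K$ that meet this set, and declare the other bins of that level live. The sum in (10) is at most $(1-\theta/2)q^{K\kappa}\le1$.

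**Step 3 (A high peak).** Suppose instead that $|\tau(y)|\ge\theta-\theta^2$ for some $y$. Put
$$r=\varepsilon(1-2\theta)^{1/\beta},\qquad H=\{x\in[0,1]^d:\|x-y\|\le r\}.$$
On $H$, one has $|\tau|\ge\theta^2$. Declare dead the bins of level $K$ that meet $H$. The live bins are the maximal bins of level at most $K$ that miss $H$.

Let $\ell$ be the level of the part containing a uniform point. The dead bins cover $H$, so
$$\sum_{B\text{ live}}|B|^{d-\kappa}\le\mathbb Eq^{\kappa\ell}-\operatorname{vol}H\le1+(1+\theta)\kappa\ln q\ \mathbb E\ell-\operatorname{vol}H.$$

Let $t$ count the coordinates with $[y_i-r,y_i+r]\subseteq[0,1]$. Then $\operatorname{vol}H\ge2^tr^d$. When $q^{-j}>2r$, the set $H$ meets at most two grid intervals of level $j$ in each of these coordinates, and one in each other coordinate. In that case $\mathbb P(\ell>j)\le2^tq^{-jd}$. For all other $j<K$, one has $\mathbb P(\ell>j)\le(6r)^d$. Therefore
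$$\mathbb E\ell\le\frac{2^t}{1-q^{-d}}+K(6r)^d\le\frac{2^t(1+\theta)}{1-q^{-d}}.$$
The sum in (10) is at most $1+2^t[(1+\theta)^2\kappa/\gamma-r^d]$. This is at most $1$ for large $C_1$.

**Step 4 (Constructing a nearly extremal gap).** Now let $r$ be the least multiple of $q^{-K}$ above $\varepsilon(1+C_2\theta)$, with $C_2$ large. Thus $r=\varepsilon(1+O(\theta))$. Define
$$u(x)=\sup_{j\ge0}\big(rq^{-j}-\operatorname{dist}(x,2q^{-j}\mathbb Z^d)\big)_+^\beta.$$
Then $[u]_\beta\le1$. Each bin of level $j$ has exactly one vertex in $2q^{-j}\mathbb Z^d$, and this vertex is a nearest lattice point throughout the bin.

Fix $c_2>0$ with $2d(1+1/\beta)c_2^{1/\beta}\le1/2$. Let $\mathcal W$ consist of the maximal bins $W$ with $\min_Wu\ge c_2|W|^\beta/2$. Apply Lemma A.2 to $(1-A\theta)u$ with $b=\theta$, and put
$$\tau=(1-A\theta)u+w.$$
Then $[\tau]_\beta\le1$, and $|\tau-u|\le C\theta u$ pointwise. Every bin inside a member of $\mathcal W$ has the required bias.

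**Step 5 (Verifying self-similarity).** Let $B$ be any other bin, of level $l$. Write $\max_Bu=m|B|^\beta$. The distinguished vertex of $B$ shows that $m\ge r^\beta$. We claim that
$$\operatorname{bias}(u,B)\ge\max\{m/4,\ (1-Cr)r^\beta\}\,|B|^\beta.\tag{11}$$

If $m\ge c_2$, then $\min_Bu<m|B|^\beta/2$. The bias is at least half the oscillation, so (11) follows for small $\theta$.

If $m<c_2$, we bound the mean of $u$ on $B$. A term with $j\ge l$ is supported on a fraction $r^d$ of $B$ and is at most $(rq^{-j})^\beta$. These terms contribute at most $Cr^{d+\beta}|B|^\beta$ to the mean.

For $j<l$, let $v$ be the distinguished vertex of the level-$j$ ancestor of $B$. Let $z$ be the corner of $B$ closest to $v$ in every coordinate, and choose $i$ with $|z_i-v_i|=\|z-v\|$. The bound on $u(z)$ gives $rq^{-j}-|z_i-v_i|\le m^{1/\beta}|B|$. The $j$th term can therefore be positive at $x\in B$ only if $|x_i-z_i|\le m^{1/\beta}|B|$.

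All terms with $j<l$ are thus supported in one boundary layer of $B$, of relative volume at most $2dm^{1/\beta}$. Subtracting the mean from the maximum gives
$$|B|^{-\beta}\operatorname{bias}(u,B)\ge m-2dm^{1+1/\beta}-Cr^{d+\beta}.$$
On $[0,c_2]$, the function $m-2dm^{1+1/\beta}$ is increasing and at least $3m/4$. Since $m\ge r^\beta$, this proves (11).

Passing from $u$ to $\tau$ changes the bias by at most $C\theta m|B|^\beta$. By (11),
$$\operatorname{bias}(\tau,B)\ge(1-C\theta)(1-Cr)r^\beta|B|^\beta,$$
where $C$ does not depend on $C_2$. For large $C_2$ and small $\theta$, this is at least $\theta|B|^\beta$. Hence $\tau\in\mathcal S(\theta)$.

**Step 6 (Volume of near-ties).** For uniform $X$, put $V_j=\operatorname{dist}(q^jX,2\mathbb Z^d)$. This variable is independent of the level-$j$ bin containing $X$, and $\mathbb P(V_j<s)=s^d$ for $0\le s\le1$. The event $A_j=\{r/q\le V_j<r\}$ therefore has probability $p=(1-q^{-d})r^d$. Up to a null set, it is determined by the bin of level $j+K+1$.

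Let $P_n$ be the probability that none of $A_0,\dots,A_{n-1}$ occurs, with $P_n=1$ for $n\le0$. By independence,
$$P_{n+1}\ge P_n-pP_{n-K}.$$
Put $p'=(1+\theta)p$. Since $Kp=o(\theta)$, one has $(1-p')^{-K}\le1+\theta$. Induction, as in the Lovász local lemma, gives $P_{n-K}\le(1+\theta)P_n$ and $P_{n+1}\ge(1-p')P_n$.

If $V_j<r/q$, then $V_{j+1}<r$. Consequently, if $V_n\ge r$ and none of $A_0,\dots,A_{n-1}$ occurs, then $V_j\ge r$ for all $j\le n$. This happens with probability at least $P_n-r^dP_{n-K}\ge(1-p')^n/2$. On that event,
$$|\tau|\le2u\le2(rq^{-n})^\beta\le q^{-n\beta}.$$
Thus $M_n\ge(1-p')^n/2$, and
$$\beta\alpha_*\le-\log_q(1-p')=\gamma\varepsilon^d(1+O(\theta)).$$

**Step 7 (From $\alpha_*$ to regret).** For $\alpha=0$, neither the upper bound in §A.4 nor (9) uses right-continuity or a large $C_0$. Applying (9) with $\theta'=\theta(1+\theta)$ gives the final assertion. ∎

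### A.6 Proof of Theorem 5.1

**Step 1 (Smoothness estimation).** Note that $T^{1/3}q^{-2l(d+1)}\ge cT^{1/6}$. For large $T$, Chernoff's and Hoeffding's inequalities therefore give the following with probability at least $1-1/T$. Each action is sampled at least $cT^{1/3}q^{-2ld}$ times in each bin of level $2l$, and each empirical mean is within $q^{-l}$ of its expectation.

On this event, $\hat O$ differs from the left side of (1) by at most $2Lq^{-2l\beta}+2q^{-l}=o(q^{-l\beta})$. Hence $b/2\le q^{l\beta}\hat O\le2L$. It follows that $|\hat\beta-\beta|\le C/\ln T$, and so $|\hat J-J|\le C$.

The first phase and its failure event cost at most $CT^{1/3}$. Condition on such a value of $\hat J$, so that $n\asymp\Delta^{-2}$.

**Step 2 (One bin).** Suppose that $\tau$ has constant sign on a bin $B$ of level $\hat J$, say positive. Let $\mu=\mathbb E[\tau(X)\mid X\in B]$. Generate the randomized observations of $B$ in advance. They are independent of the number of visits to $B$, whose mean is at most $\bar\rho n$.

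By Hoeffding's inequality, the probability of a wrong commitment is at most
$$\sum_{m=1,2,4,\dots}e^{-m(U_m+\mu)^2/8}\le\sum_{m=1,2,4,\dots}\frac mn\,e^{-m\mu^2/8}\le\frac C{n\mu^2}.$$
For $m\ge m_0=32\mu^{-2}\ln(e\vee n\mu^2)$, one has $U_m\le\mu/2$. The test continues past such a checkpoint with probability at most $e^{-m\mu^2/32}$, so its expected duration is at most $Cm_0$. The expected number of inferior actions in $B$ is therefore at most $C\mu^{-2}\ln(e\vee n\mu^2)$.

**Step 3 (Summing over bins).** Put $G(s)=\min\{s,\ln(e\vee s)/s\}$, with $G(0)=0$. We claim that the regret in every bin is at most
$$CT\Delta\int_BG(|\tau|/\Delta)\,d\mathrm P_X.$$

If $\max_B|\tau|\le\max\{\Delta,2L|B|^\beta\}$, this follows from the trivial bound $T\int_B|\tau|\,d\mathrm P_X$. Otherwise $\tau$ has constant sign on $B$ and is within a factor $2$ of $\mu$. The claim then follows from Step 2 and $\mathrm P_X(B)\ge c/(T\Delta^2)$.

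Finally,
$$\int G(|\tau|/\Delta)\,d\mathrm P_X\le C\sum_{j\ge0}(1+j)2^{-j}\,\mathrm P_X\{0<|\tau|\le2^j\Delta\}.$$
Since $a<1$, this gives (2). When $\hat J=J$ is supplied, Step 1 is not needed. ∎

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

This is Assouad's argument, in the form used by Rigollet and Zeevi (2010). All means lie in $[1/8,7/8]$. If $\sigma$ and $\sigma'$ differ only at $Q$, the chain rule bounds the Kullback–Leibler divergence between the two histories by $10Th^d\Delta^2\le C$. This holds under either form of feedback.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). For each $t$ and $x\in G_Q$, the action taken when $X_t=x$ is such a test, and an error costs at least $a\Delta$. Integrate over $x$, sum over $t$ and $Q$, and average over $\sigma$. ∎

### B.2 Proof of Lemma A.2

We use a lacunary series with successively chosen signs. Take a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$, and let $e_0=E(\psi,[0,1]^d)>0$. Choose an integer $K$ with $\sum_{j\ge1}q^{-jK\beta}\le e_0/2$. Put $a=2q^{K\beta}b/e_0$ and $r_n=q^{-nK}$. Define
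$$w=\sum_{n\ge0}w_n,\qquad w_n=ar_n^\beta\sum_Bs_B\psi_B,$$
where the inner sum runs over the bins of level $nK$ contained in a member of $\mathcal W$.

Choose the signs $s_B$ level by level so that
$$E(u+w_0+\dots+w_n,B)\ge ae_0r_n^\beta.$$
One of the two signs works, because $E(g+v,B)+E(g-v,B)\ge2E(v,B)$. The later terms have total size at most $ae_0r_n^\beta/2$, so $E(u+w,B)\ge q^{K\beta}b|B|^\beta$ for these bins. Every bin inside a member of $\mathcal W$ contains one of them at most $K$ levels down. This proves property 3.

Let $p=\lfloor\beta\rfloor$. The derivatives of $w_n$ of order $j\le p+1$ are bounded by $Car_n^{\beta-j}$. The series therefore converges in $C^p$. On $W$, only terms with $r_n\le|W|$ contribute, which gives property 2. Since $p<\beta<p+1$,
$$|D^pw(x)-D^pw(y)|\le Ca\sum_n\min\big\{r_n^{\beta-p},\ \|x-y\|\,r_n^{\beta-p-1}\big\}\le Ca\|x-y\|^{\beta-p}.$$
Taylor's formula gives property 1. ∎
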